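# SobCritic: Minimax Wasserstein Estimation of Noisy Generators via Sobolev Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models describe data as a smooth image of a low-dimensional latent variable, observed with noise. However, when the generator may fold, intersect itself or lose rank, existing theory determines neither the cost of the noise nor the optimal error in the quadratic Wasserstein distance. To settle both questions, we propose SobCritic, a tournament whose discriminators obey a Sobolev bound in the latent space. For arbitrary $\beta$-smooth generators with $\beta>1$, latent dimension $d\ge3$ and Gaussian noise of known level $\sigma\le1$, we determine the minimax $W_p$ risk up to constants for every $1\le p<2d/(d-2)$. When $\sigma^2\log n\le1$, it is $n^{-\beta/(2\beta+d-2)}+\sigma/\sqrt{\log n}$. For fixed noise it is $\log\log n/\log n$, however smooth the generator is. We also show that the threshold $2d/(d-2)$ cannot be raised.

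## 1 Introduction

Generative adversarial networks and variational autoencoders (Goodfellow et al., 2014; Kingma & Welling, 2014) model an observation as $g(U)+\sigma\xi$. Here $U$ is a $d$-dimensional latent variable, $g$ is an unknown generator and $\xi$ is Gaussian noise. The law of $g(U)$ is usually singular, so its estimation error is measured in a Wasserstein distance $W_p$. A basic question is how small this error can be with $n$ observations.

Sharp rates are known for smooth positive densities on a cube or a regular manifold (Niles-Weed & Berthet, 2022; Divol, 2022). A smooth generator need not produce such a distribution. Its image can have cusps and many overlapping sheets, and its law can have atoms or a vanishing density.

Several studies therefore assume only that $g$ is smooth. For $\beta$-smooth generators, Chae (2022) proves the $W_1$ upper bound $n^{-\beta/(2\beta+d)}+\sigma$, up to logarithms, and the lower bound $n^{-\beta/(2\beta+d-2)}$. That paper leaves open whether the term $\sigma$ can be improved. Without noise, Stéphanovitch et al. (2024) reach the exponent of the lower bound in $W_1$, up to logarithms. To our knowledge, the sharp dependence on $\sigma$ remains unknown, as does the rate in $W_2$, even without noise.

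In this paper, we propose the **Sobolev critic tournament (SobCritic)** and use it to answer both questions. We regularize Kantorovich potentials so that their slope is controlled by the nearby transport displacement. After composition with the generator, these functions lie in a Sobolev ball on the latent cube, whatever the geometry of the image. This gives an upper bound for any class of Lipschitz generators in terms of its entropy. We then prove a matching lower bound for smooth generators at every noise level $\sigma\le1$. Finally, we show that a new obstruction appears once $p$ exceeds the Sobolev exponent $2d/(d-2)$.

## 2 Related Work

### 2.1 Estimation of Generative Models

Schreuder et al. (2021) obtain rates governed by the latent dimension, and Chae et al. (2023) analyze likelihood methods. The closest works are Chae (2022), whose discriminators are $W_1$ potentials between pairs of candidate generators, and Stéphanovitch et al. (2024), who study Hölder integral probability metrics. We claim no novelty for the exponent $\beta/(2\beta+d-2)$ at $p=1$ and $\sigma=0$.

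The same exponent occurs for positive densities (Niles-Weed & Berthet, 2022), regular manifolds (Divol, 2022; Tang & Yang, 2023), and gradients of strongly convex potentials (Hütter & Rigollet, 2021). Comparisons of $W_p$ with negative Sobolev norms are standard for measures with positive densities (Peyre, 2018; Ambrosio et al., 2019). Discriminators with a Sobolev constraint appear in Mroueh et al. (2018), and the use of infimal convolution in transport inequalities is classical (Bobkov et al., 2001). Our bounds need no condition on the density, the reach or the rank.

### 2.2 Deconvolution in Wasserstein Distance

With fixed Gaussian noise, the minimax rate is $(\log n)^{-1/2}$ under moment conditions (Dedecker & Michel, 2013). For distributions on a bounded interval, the $W_1$ rate is $\log\log n/\log n$ (Wu & Yang, 2020). We use deconvolution kernels (Stefanski & Carroll, 1990), as well as Hermite estimators and moment matching in the form used by Wu & Yang (2020). The new step in our lower bound is to match arbitrarily many moments with generators whose derivatives stay bounded, while keeping the largest possible order of separation.

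## 3 Proposed Method

This section defines the estimator and states its guarantees.

### 3.1 Problem Formulation

Let $D\ge d\ge3$ and $0\le\sigma\le1$. We observe
$$X_i=g(U_i)+\sigma\xi_i,\qquad i=1,\dots,n,$$
where the $U_i\sim\mathrm{Unif}[0,1]^d$ and $\xi_i\sim N(0,I_D)$ are independent and unobserved. The target is the law $Q_g$ of $g(U_1)$.

For $\beta>1$, let $\mathcal H^\beta_L$ be the ball of radius $L$ in the Hölder space $C^\beta([0,1]^d;\mathbb R^D)$. The minimax risk is
$$\mathcal R_p(n,\sigma)=\inf_{\hat Q}\sup_{g\in\mathcal H^\beta_L}\mathbb E\,W_p(\hat Q,Q_g),$$
where $\hat Q$ may depend on $\sigma$. We write $\ell=\log n$, $p^*=2d/(d-2)$ and
$$\omega=\omega_n(\sigma)=\begin{cases}\sigma/\sqrt\ell,&\sigma^2\ell\le1,\\[2pt] \log(e\sigma^2\ell)/\ell,&\sigma^2\ell>1.\end{cases}\tag{1}$$
Note that $\sigma\le\ell\omega$ in both cases.

Constants $c,C>0$ depend only on $d,D,L,p$ and, where they occur, on $\beta,\kappa,a$. All statements concern $n$ larger than such a constant. In particular, they are uniform in $\sigma$.

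### 3.2 Upper Bound for Lipschitz Generators

For $p>1$, Lipschitz discriminators do not characterize $W_p$. We use discriminators whose slope may be large, provided that a bound on it varies slowly. Call a pair $(\phi,w)$ of functions on $\mathbb R^D$ an **$r$-critic** if $w\ge1$ is $(1/r)$-Lipschitz and
$$|\phi(z)-\phi(z')|\le|z-z'|\left(w(z)+\frac{|z-z'|}{r}\right)^{p-1}\quad\text{for all }z,z'.\tag{2}$$
An $r$-critic is also an $r'$-critic for $0<r'\le r$. Let $B_L$ be the closed ball of radius $L$ about the origin.

**Lemma 1** (**Existence of Critics**, proof in Appendix A.1). *Let $\mu,\nu$ be probability measures on $B_L$ with $W=W_p(\mu,\nu)>0$. There is a $W$-critic such that*
$$\int\phi\,d(\nu-\mu)\ge c_pW,\qquad \|w\|_{L^p(\mu)},\|w\|_{L^p(\nu)}\le2,\qquad w(0)\le1+L/W,$$
*where $c_p=1/(p\,10^p)$.*

A critic can be corrected for the noise.

**Lemma 2** (**Noise Correction**, proof in Appendix A.1). *Let $a>0$ and $\sigma>0$. For every $\omega$-critic with $w(0)\le1+L/\omega$, there is a continuous function $\tilde\phi$ satisfying*
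$$|\mathbb E\,\tilde\phi(x+\sigma\xi)-\phi(x)|\le C\omega\,w(x)^{p-1}\qquad(x\in B_L),\tag{3}$$
$$|\tilde\phi(z)-\phi(z)|\le Cn^a\omega\,w(z)^{p-1}\qquad(z\in\mathbb R^D).\tag{4}$$

When $\sigma=0$, we set $\tilde\phi=\phi$.

Given candidate generators $g_1,\dots,g_N$, write $Q_j=Q_{g_j}$ and $W_{jk}=W_p(Q_j,Q_k)$. SobCritic has two steps.

1. For every pair $j<k$ with $W_{jk}>\omega$, take the critic $\phi$ of Lemma 1 and compute $n^{-1}\sum_i\tilde\phi(X_i)$. The candidate under which the mean of $\phi$ is closer to this number wins. Ties and all remaining pairs go to the smaller index.
2. Give $j$ the score $\max\{W_{jk}:k\text{ beats }j\}$, with $\max\emptyset=0$. Output a distribution $Q_j$ of least score.

The second step is the selection rule of Birgé (2006). For $p<2$, we run the procedure with $p=2$.

**Theorem 1** (**Upper Bound**, proof in Appendix A.2). *Let $1\le p<p^*$ and $\kappa>0$. Let $\mathcal G$ be a class of $L$-Lipschitz maps $[0,1]^d\to B_L$. Suppose that it contains a sup-norm $\varepsilon$-net of size at most $e^H$, where $H$ is an integer with $\log n\le H\le n^{1-\kappa}$. Then SobCritic on this net, with $a=\kappa/(6\max\{p,2\})$, satisfies*
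$$\sup_{g\in\mathcal G}\mathbb E\,W_p(\hat Q,Q_g)\le C\left(\varepsilon+\frac{H^{1/2-1/d}}{\sqrt n}+\omega_n(\sigma)\right).\tag{5}$$
*If $\sigma$ is unknown, the procedure designed for zero noise satisfies (5) with $\sigma$ in place of $\omega_n(\sigma)$.*

**Remark.** For a class with entropy $O(\varepsilon^{-\alpha})$, where $0<\alpha<d$, the bound is $n^{-1/(2+\alpha-2\alpha/d)}+\omega$. This includes the deep composite classes of Chae (2022) when their layers are Lipschitz and $\alpha<d$. The bound given there is $n^{-1/(2+\alpha)}+\sigma$ in $W_1$, up to logarithms.

### 3.3 Matching Bounds for Smooth Generators

On a Hölder ball, neither the sampling term nor the noise term can be reduced.

**Theorem 2** (**Lower Bound**, proof in Appendix A.3). *For every $\beta>1$ and $0\le\sigma\le1$,*
$$\mathcal R_1(n,\sigma)\ge c\left(n^{-\beta/(2\beta+d-2)}+\omega_n(\sigma)\right).$$

The ball $\mathcal H^\beta_L$ is uniformly bounded and Lipschitz, and its entropy is at most $C\varepsilon^{-d/\beta}$ (Kolmogorov & Tikhomirov, 1959). Take $\varepsilon=n^{-\beta/(2\beta+d-2)}$ and $H\asymp n^{d/(2\beta+d-2)}$. Since $\beta>1$, Theorem 1 applies, and its first two terms have the same order. Together with $W_1\le W_p$, this gives our main result.

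**Corollary 1.** *For $D\ge d\ge3$, $\beta>1$ and $1\le p<2d/(d-2)$, uniformly in $0\le\sigma\le1$,*
$$\mathcal R_p(n,\sigma)\asymp n^{-\frac{\beta}{2\beta+d-2}}+\omega_n(\sigma).\tag{6}$$

Three consequences are worth noting. First, (6) always includes $W_2$, and it has no logarithmic gap. Second, it answers the question of Chae (2022). For small known noise, the term $\sigma$ can be divided by $\sqrt{\log n}$. No greater improvement is possible, whether or not $\sigma$ is known. Third, the order of the noise term does not depend on $\beta$. With fixed noise, smooth generators are as hard to estimate as arbitrary distributions on an interval.

## 4 Proof Sketch and Theoretical Analysis

We outline the upper bound, explain the mechanisms behind (6), and examine larger $p$. Complete proofs are in Appendix A.

### 4.1 Proof Sketch of Theorem 1

Let $r$ be the sum in parentheses in (5). It suffices to estimate, within $O(r)$, the mean of each critic that compares the best candidate with a distant one. Put $\psi=\phi\circ g$ and $q=p/(p-1)$. Lemma 1 gives $\|\nabla\psi\|_{L^q}\le C$ on the latent cube. If $\Pi$ denotes averaging over a fine latent grid, then
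$$\tilde\phi(X)=\Pi\psi(U)+(\psi-\Pi\psi)(U)+\big(\tilde\phi(X)-\psi(U)\big).\tag{7}$$

We expand the first term over dyadic scales. On a grid with fewer than $H$ cells, we control the whole Sobolev ball. On finer grids, we use the fact that there are only $e^H$ critics. For $p<p^*$, the error is largest at the grid with about $H$ cells and decays geometrically on both sides. The slow variation of $w$ controls the other two terms.

### 4.2 Theoretical Insights

- **The analysis takes place in the latent space.** The chain rule needs only an upper bound on the derivative of $g$. The decomposition (7) is used only in the proof, so the estimator never inverts the generator.
- **Noise is a small residual.** Deconvolution enlarges the last term of (7) by a small power of $n$. Averaging reduces its fluctuations by $\sqrt{H/n}$, which is polynomially small. Only the bias $\omega$ remains.
- **Smooth generators can hide fine structure.** A generator can pause at $O(\log m)$ points spaced $1/m$ apart while keeping its derivatives bounded. Two such patterns almost agree at frequencies up to $m$, and a small change to a smooth background cancels the rest.

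### 4.3 Analysis beyond the Sobolev Exponent

The restriction on $p$ reflects a change in the statistical problem.

**Theorem 3** (**Obstruction for Large $p$**, proof in Appendix A.4). *For every $\beta>1$, $1\le p\le\infty$ and $0\le\sigma\le1$,*
$$\mathcal R_p(n,\sigma)\ge c\,n^{-1/d-1/p}.$$

If $p>p^*$, then $1/d+1/p<1/2$, whereas $\beta/(2\beta+d-2)\to1/2$ as $\beta\to\infty$. So for each $p>p^*$, formula (6) fails at $\sigma=0$ for all sufficiently large $\beta$. No such threshold occurs for positive smooth densities on a regular manifold (Divol, 2022).

## 5 Conclusion

We determined the minimax $W_p$ risk of noisy smooth generators, up to constants, for all $\sigma\le1$ and all $p$ below the Sobolev exponent. We also showed that this threshold cannot be raised. The results are statistical, and the tournament is not computationally efficient. We have not determined the exact rate for $p\ge p^*$, or whether the logarithmic gain over $\sigma$ is possible when $\sigma$ is unknown.

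## A Proofs of Theorems

We first record three standard tools (Boucheron et al., 2013; Tsybakov, 2009).

**Bernstein's inequality.** If $|F|\le B$ and $\mathbb EF^2\le V$, then with probability at least $1-2e^{-3H}$, the mean of $n$ independent copies of $F$ is within
$$C\big(\sqrt{VH/n}+BH/n\big)\tag{8}$$
of $\mathbb EF$.

**Cell counts.** Place $n$ independent points in $M\le n$ equally likely cells. Let $Z\in\mathbb R^M$ be the vector of centered empirical frequencies. For $s\ge2$, Rosenthal's inequality gives $\mathbb E|Z_1|^s\le C_s(nM)^{-s/2}$. Hence
$$\mathbb E\|Z\|_s\le C_sM^{1/s}(nM)^{-1/2}.\tag{9}$$

**Assouad's lemma.** Suppose that targets indexed by $\theta\in\{\pm1\}^M$ are at distance at least $\alpha$ times the Hamming distance of their indices. Suppose also that the laws of the whole sample at neighboring indices are within $1/2$ in total variation (TV). Then the minimax risk is at least $\alpha M/8$. The case $M=1$ is the two-point bound.

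### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\Gamma$ be the support of an optimal coupling. Kantorovich duality (Villani, 2009, Theorem 5.10) gives continuous functions $A,B$ on $B_L$ with $B(y)-A(x)\le|x-y|^p$ and equality on $\Gamma$. Define
$$f(z)=\min_{x\in B_L}\{A(x)+2^p|z-x|^p\},\qquad \rho(z)=\tfrac12\min_{(x,y)\in\Gamma}\{|z-x|+|z-y|\}.$$
On $B_L$ we have $B\le f\le A$, so $\int f\,d(\nu-\mu)\ge W^p$. The function $\rho$ is 1-Lipschitz and $\rho(0)\le L$. For $(x,y)\in\Gamma$, both $\rho(x)$ and $\rho(y)$ are at most $|x-y|/2$.

Let $x^*$ attain the minimum defining $f(z)$, and let $(x,y)\in\Gamma$. Since $A(x)\le B(y)\le A(x^*)+|x^*-y|^p$,
$$\begin{aligned}2^p|z-x^*|^p&\le|x^*-y|^p+2^p|z-x|^p\\&\le2^{p-1}\big(|z-x^*|^p+|z-y|^p\big)+2^p|z-x|^p.\end{aligned}$$
Thus $|z-x^*|^p\le|z-y|^p+2|z-x|^p$, which gives $|z-x^*|\le4\rho(z)$.

Put $t=|z-z'|$. Using $x^*$ in the minimum defining $f(z')$ yields
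$$f(z')-f(z)\le p2^pt\,(4\rho(z)+t)^{p-1}.$$
Exchange $z$ and $z'$, and use $\rho(z')\le\rho(z)+t$. We obtain
$$|f(z)-f(z')|\le p10^pt\,(\rho(z)+t)^{p-1}.$$
The pair $\phi=c_pf/W^{p-1}$, $w=1+\rho/W$ has all the stated properties. ∎

*Proof of Lemma 2.* Fix a real Schwartz kernel $K$ whose Fourier transform is even, is supported in the unit ball, and equals 1 at the origin. For any kernel $K'$, write $K'_b=b^{-D}K'(\cdot/b)$. If $\int K'=1$ and $b\le C\omega$, then (2) gives
$$|K'_b*\phi-\phi|\le C\omega\,w^{p-1}\int|K'(y)|(1+|y|)^p\,dy.\tag{10}$$
By Fourier inversion, this weighted integral is at most a constant times the largest $L^1$ norm of a derivative of $\hat K'$ of order at most $D+p+2$.

**Case $\sigma^2\ell\le1$.** Take $b=\sigma/\sqrt{a\ell}$ and $\hat K'(t)=\hat K(t)e^{a\ell|t|^2/2}$, and set $\tilde\phi=K'_b*\phi$. The weighted integral is at most $C\ell^{D+p+2}n^{a/2}\le Cn^a$, which proves (4). Convolving $K'_b$ with the noise density gives $K_b$. So (10), applied to $K$, proves (3).

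**Case $\sigma^2\ell>1$.** Now $1/\ell\le\omega\le\log(e\ell)/\ell$. We may assume $\phi(0)=0$, so that $|\phi(z)|\le C\ell^p(1+|z|)^p$. Take $b=\Lambda\omega$, with a large constant $\Lambda$ chosen below. For large $n$ we have $b\le1$.

The function $F=K_b*\phi$ is entire, because its Fourier transform has compact support. The Fourier bound above gives $\int|\partial^\alpha K|(1+|y|)^p\,dy\le C2^{|\alpha|}$, and hence $|\partial^\alpha F(0)|\le C\ell^p(2/b)^{|\alpha|}$. At $z\in\mathbb C^D$, the degree-$j$ part of the Taylor series of $F$ is therefore bounded by
$$C\ell^p(2\|z\|_1/b)^j/j!.$$

Let $T$ be the Taylor polynomial of degree $m=\lceil C_1/b\rceil$, where $C_1=1+2e^2\sqrt D\,L$. For large $n$, summing these bounds and using $1/b\le m$ gives
$$\sup_{B_L}|T-F|\le C\ell^pe^{-m}\le\omega,\qquad |T(z)|\le C\ell^pe^m(1+2\|z\|_1)^m.\tag{11}$$

Define the real polynomial $\tilde T(y)=\mathbb E\,T(y+\mathrm i\sigma\xi')$, where $\xi'$ is an independent standard Gaussian vector. Each coordinate of $\xi+\mathrm i\xi'$ is rotation invariant, so $\mathbb E\,\tilde T(x+\sigma\xi)=T(x)$. For $x\in B_L$, Gaussian moment bounds and (11) give
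$$\mathbb E\,\tilde T(x+\sigma\xi)^2\le C\ell^{2p}\big(C_2(1+\sigma^2m)\big)^m,$$
where $C_2$ depends only on $D$ and $L$. Since
$$m\le\frac{2C_1\ell}{\Lambda\log(e\sigma^2\ell)},$$
a large enough $\Lambda$ ensures $m\le\ell$ and $\big(C_2(1+\sigma^2m)\big)^m\le n^{a/2}$.

Let $\tilde\phi$ be $\phi$ plus the function $\tilde T-\phi$ clipped to $[-n^a\omega,n^a\omega]$. Then (4) holds. Clipping changes the expectation by at most
$$\frac{\mathbb E\,(\tilde T-\phi)^2(x+\sigma\xi)}{n^a\omega}\le\frac{C\ell^{2p}n^{-a/2}}{\omega}\le C\omega.$$
Together with (10) and (11), this proves (3). ∎

### A.2 The Proof of Theorem 1

Since $W_p\le W_2$ for $p<2$, we assume $2\le p<p^*$. Put
$$q=\frac p{p-1}\le2,\qquad \gamma=\frac1d+\frac1p-\frac12>0,\qquad r_0=\frac{H^{1/2-1/d}}{\sqrt n}.$$
The main estimate is the following.

**Lemma 3.** *Fix $g\in\mathcal G$ and $r\ge r_0+\omega$. Consider a deterministic family of at most $e^H$ $r$-critics with $\|w\circ g\|_{L^p}\le3$. Suppose that each has a correction satisfying (3) and (4) with $a=\kappa/(6p)$. There is a random variable $Y\ge0$ with $\mathbb EY\le Cr_0$ such that, with probability at least $1-C/n$, every critic in the family satisfies*
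$$\left|\frac1n\sum_i\tilde\phi(X_i)-\int\phi\,dQ_g\right|\le Y+Cr.$$

*Proof.* Let $P$ be the uniform law on the latent cube, and let $P_n$ be the empirical law of the $U_i$. Put $\psi=\phi\circ g$ and $v=w\circ g$. The function $v$ is $(L/r)$-Lipschitz. By (2), $\psi$ is Lipschitz with $|\nabla\psi|\le Lv^{p-1}$ almost everywhere. Hence $\|\nabla\psi\|_{L^q}\le C$.

Let $\Pi_j$ average over dyadic cubes of side $2^{-j}$. The Poincaré inequality on each cube gives
$$\|\psi-\Pi_j\psi\|_{L^q}\le C2^{-j}.\tag{12}$$
Let $J$ be the largest integer with $2^{Jd}\le n/\ell^2$. We treat the three terms of (7) with $\Pi=\Pi_J$. For each critic we use (8) at most $J+3$ times. Since $H\ge\ell$, all these bounds hold together with probability at least $1-C/n$.

**Step 1: the dyadic scales.** Fix $1\le j\le J$ and put $M=2^{jd}$. Let $x\in\mathbb R^M$ list the values of $(\Pi_j-\Pi_{j-1})\psi$ on the cubes of this level. By (12),
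$$\|x\|_q\le CM^{1/q-1/d}.$$
This level contributes $\langle x,Z\rangle$ to $(P_n-P)\Pi_J\psi$, with $Z$ as in (9).

If $M\le H$, Hölder's inequality gives
$$|\langle x,Z\rangle|\le Y_j:=CM^{1/q-1/d}\|Z\|_p,\qquad \mathbb EY_j\le Cr_0(M/H)^{1/2-1/d}.$$

If $M>H$, write $x=x'+x''$, where $x'$ keeps the $H$ entries of largest absolute value. This splitting is familiar from Montgomery-Smith (1990). We will use the identity
$$M^{1/q-1/d}H^{1/p}(nM)^{-1/2}=r_0(H/M)^\gamma.\tag{13}$$
With $s=\max\{p,2/\gamma\}$, Hölder's inequality and (9) give
$$|\langle x',Z\rangle|\le Y_j:=CM^{1/q-1/d}H^{1/p-1/s}\|Z\|_s,\qquad \mathbb EY_j\le Cr_0(H/M)^{\gamma/2}.$$
The remaining entries satisfy
$$\|x''\|_\infty\le H^{-1/q}\|x\|_q,\qquad \|x''\|_2\le H^{1/2-1/q}\|x\|_q.$$
By (8), (13) and $M\le n$,
$$|\langle x'',Z\rangle|\le C\left(\sqrt{\frac H{nM}}\,\|x''\|_2+\frac Hn\|x''\|_\infty\right)\le Cr_0(H/M)^\gamma.$$

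The variable $Y=\sum_jY_j$ does not depend on the critic. Summing the geometric series gives $\mathbb EY\le Cr_0$ and
$$|(P_n-P)\Pi_J\psi|\le Y+Cr_0.$$

**Step 2: the latent residual.** Put $R=\psi-\Pi_J\psi$, $h=2^{-J}$ and $\tau=h/r$. We have $h\le C(\ell^2/n)^{1/d}$ and $r\ge r_0=n^{-1/d}(H/n)^{1/2-1/d}$. Therefore
$$\tau^pH/n\le C\ell^{2p/d}(H/n)^{p\gamma}\le C.\tag{14}$$
By a Chernoff bound, every cube $I$ of level $J$ satisfies $P_n(I)\le2P(I)$, except with probability at most $ne^{-\ell^2/3}$. We work on this event.

Let $v_I=\inf_Iv$, so that $\sum_IP(I)v_I^p\le3^p$. On $I$,
$$v\le v_I+C\tau,\qquad |R|\le Ch(v_I+\tau)^{p-1}.$$
If $v_I>\tau$, these bounds give $v^p\le Cv_I^p$ and $|R|/r\le Cv_I^p$. Such cubes therefore contribute at most $C$ in total to the integrals of $v^p$ and $|R|/r$, under both $P$ and $P_n$.

Let $E$ be the union of the other cubes. On $E$, both $v^p$ and $|R|/r$ are at most $C\tau^p$. Using $Pv^p\le3^p$ and (12), we obtain
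$$\int_Ev^{2p}\,dP\le C\tau^p,\qquad \int_E(R/r)^2\,dP\le C\tau^{p(2-q)}\tau^q=C\tau^p.$$
Apply (8) to $v^p1_E$ and $(R/r)1_E$, and use (14). Combining the two kinds of cubes gives
$$P_nv^p\le C,\qquad |(P_n-P)R|\le Cr.\tag{15}$$

**Step 3: the noise residual.** Let $F=\tilde\phi(X)-\psi(U)$. This vanishes if $\sigma=0$. Otherwise, (3) gives $|\mathbb EF|\le C\omega$. Since $\sigma\le\ell\omega\le\ell r$, we have $w(X)\le v(U)+\ell|\xi|$. Then (2) and (4) give
$$|F|\le Cn^{2a}\omega\,v(U)^{p-1}(1+|\xi|)^p.\tag{16}$$

Let $F'=F\,1\{v(U)\le n^{3a},\ |\xi|\le\ell\}$ and $F''=F-F'$. We have $|F'|\le Cn^{3ap}\omega=Cn^{\kappa/2}\omega$. By (8), the empirical mean of $F'$ is within $C\omega$ of its expectation.

Where $v>n^{3a}$, we have $v^{p-1}\le n^{-3a}v^p$. Together with (16) and the Gaussian tail bound, this gives $\mathbb E|F''|\le C\omega$. With probability at least $1-C/n$, all $|\xi_i|$ are at most $\ell$. On this event, (15) gives
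$$\frac1n\sum_i|F_i''|\le Cn^{-a}\ell^p\omega\,P_nv^p\le C\omega.$$
So the empirical mean of $F$ has absolute value at most $C\omega$. Adding the three steps proves the lemma. ∎

*Proof of Theorem 1.* Choose $j$ with $\|g-g_j\|_\infty\le\varepsilon$, and put $r=\varepsilon+r_0+\omega$. For each $k$ with $W_{jk}\ge r$, the critic of the pair $\{j,k\}$ is an $r$-critic. It satisfies
$$\|w\circ g\|_{L^p}\le2+\varepsilon/r\le3,\qquad \left|\int\phi\,d(Q_g-Q_j)\right|\le\varepsilon\int(w+1)^{p-1}dQ_j\le C\varepsilon.$$

Apply Lemma 3 to these critics. On its event, each test statistic is within $Y+Cr$ of $\int\phi\,dQ_j$. The means under $Q_j$ and $Q_k$ differ by at least $c_pW_{jk}$. So for a suitable constant $C'\ge1$, candidate $j$ beats every $k$ with
$$W_{jk}>t:=C'(Y+r).$$
The score of $j$ is then at most $t$, while every such $k$ has score greater than $t$. Hence $W_p(\hat Q,Q_g)\le t+\varepsilon$. Off the event, the loss is at most $2L$. Taking expectations proves (5).

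For unknown $\sigma$, the choice $\tilde\phi=\phi$ satisfies (3) and (4) for every $\sigma$-critic, with $\omega$ replaced by $\sigma$. The argument used only these two properties and $\sigma\le\ell\omega$, so it applies unchanged. ∎

### A.3 The Proof of Theorem 2

We first construct smooth generators with many equal moments.

**Lemma 4.** *Fix an integer $s\ge1$. For every sufficiently large integer $m$, there are smooth maps $G_\pm:[0,1]\to[-1,1]$ with $\|G_\pm\|_{C^s}\le C_s$ and the following property. Their laws under a uniform input have the same moments up to order $m$, and are at $W_1$ distance at least $1/(12m)$.*

*Proof.* **Two nearly equal patterns.** Put $k=\lceil(s+2)\log_2m\rceil$ and $\theta_j=\pi/2+j/m$ for $0\le j\le k$. Let $\mu_+$ put mass $2^{1-k}\binom kj$ at $\theta_j$ for even $j$, and let $\mu_-$ do the same for odd $j$. Both are probability measures. For $\Delta=\mu_+-\mu_-$ and integers $|l|\le m$, the coefficients $c_l=\int e^{-\mathrm il\theta}d\Delta$ satisfy
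$$c_0=0,\qquad |c_l|=2|\sin(l/2m)|^k\le2m^{-s-2}.$$
Define the real trigonometric polynomial
$$T(\theta)=\frac1{2\pi}\sum_{|l|\le m}c_le^{\mathrm il\theta}.$$
It and its derivatives up to order $s$ are bounded by $1/m$. Every trigonometric polynomial $V$ of degree at most $m$ satisfies $\int_0^{2\pi}VT\,d\theta=\int V\,d\Delta$.

**A compensating background.** Fix a smooth bijection $S:[0,1]\to[0,1]$ with $S'>0$ on $(0,1)$ and all derivatives zero at the endpoints. Let $\rho$ be the density on $I=(\theta_0-6\pi,\theta_0)$ whose quantile function is $A_-=\theta_0-6\pi+6\pi S$. It is smooth and positive. Fix a nonnegative $\chi\in C_c^\infty(I)$ with $\sum_{l\in\mathbb Z}\chi(\theta+2\pi l)=1$. These choices do not depend on $m$.

We have $\int\chi T=0$. For large $m$, the function $\rho-\chi T$ is therefore a probability density bounded below by $\rho/2$. Let $A_+$ be its quantile function.

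The two distribution functions agree outside a fixed compact subinterval of $I$. On that subinterval, their derivatives up to order $s$ are bounded and their first derivatives are bounded below. Thus $\|A_+\|_{C^s}\le C_s$, and $A_+=A_-$ near both endpoints.

**The generators.** Define paths $\vartheta_\pm:[0,1]\to\mathbb R$ as follows. On $[0,1/3]$, put $\vartheta_\pm(t)=A_\pm(3t)$. After that, visit $\theta_0,\dots,\theta_k$ in order. Pause at $\theta_j$ for time $\mu_\pm(\{\theta_j\})/3$, and move between consecutive points in time $1/(3k)$ along a rescaled copy of $S$.

The total time is 1, and the pieces join smoothly. The derivatives of the moves, of orders $1$ to $s$, are at most $C_sk^s/m$, which is bounded. Hence $G_\pm=\cos\vartheta_\pm$ have bounded $C^s$ norms.

The moves contribute equally to the laws of $\vartheta_+$ and $\vartheta_-$. These laws therefore differ by
$$\tfrac13(\Delta-\chi T\,d\theta).$$
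This signed measure annihilates $\cos^j\theta$ for $j\le m$, so the moments of $G_+$ and $G_-$ agree.

For large $m$ we have $k/m\le1$, so the points $\cos\theta_j$ are at least $1/(2m)$ apart. Test the two laws against the 1-Lipschitz function
$$x\mapsto\min\big\{1/(2m),\ \operatorname{dist}(x,\{\cos\theta_j:j\text{ odd}\})\big\}.$$
Since $\int|\chi T|\le2\pi/m$, their $W_1$ distance is at least $(1-2\pi/m)/(6m)\ge1/(12m)$. ∎

*Proof of Theorem 2.* It suffices to prove each of the two terms as a separate lower bound.

**The noise term.** Let $\sigma>0$. Apply Lemma 4 with $s=\lceil\beta\rceil$, and put $g_\pm(u)=\lambda G_\pm(u_1)e_1$. There is a constant $c_0\le1/e$ such that $g_\pm\in\mathcal H^\beta_L$ whenever $0<\lambda\le c_0$.

Only the first coordinate of an observation is informative. Let $f_\pm$ be its densities, and let $f_0$ be the $N(0,\sigma^2)$ density. Let $\delta_j$ be the difference of the $j$th moments of $\lambda G_\pm$. Then $\delta_j=0$ for $j\le m$, and $|\delta_j|\le2\lambda^j$ for all $j$. Cauchy–Schwarz and the Hermite expansion of $f_\pm/f_0$ give
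$$4\,\mathrm{TV}(f_+,f_-)^2\le\int\frac{(f_+-f_-)^2}{f_0}=\sum_{j>m}\frac{\delta_j^2}{\sigma^{2j}j!}\le4\sum_{j>m}\varrho^j,\qquad \varrho=\frac{e\lambda^2}{\sigma^2m}.$$

Put $t=\sigma^2\ell$ and choose the parameters as follows.

- If $t\le1$, take $m=\lceil4\ell\rceil$ and $\lambda=c_0\sqrt t$. Then $\varrho\le1/(4e)$.
- If $t>1$, take $m=\lceil8\ell/\log(et)\rceil$ and $\lambda=c_0$. Since $\log(et)\le2\sqrt t$, we have $\varrho\le1/(4e\sqrt t)\le(et)^{-1/2}$.

In both cases $m\to\infty$ uniformly in $\sigma\le1$, with $\varrho\le1/2$ and $\varrho^m\le n^{-4}$. Thus $\mathrm{TV}(f_+,f_-)\le n^{-2}$, and the sample laws are within $1/n$. The targets are at distance at least $\lambda/(12m)\ge c\omega$. The two-point bound gives $\mathcal R_1\ge c\omega$.

**The sampling term.** This bound is due to Chae (2022), and we include a short proof for our class. Partition $[0,1]^d$ into cubes $I=u_I+[0,h]^d$, where $h=1/\lceil n^{1/(2\beta+d-2)}\rceil$. Fix a nonzero smooth $\zeta\ge0$ supported in $[1/3,2/3]^d$. For signs $\theta=(\theta_I)$, put
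$$T_\theta(u)=u+\delta h^\beta\sum_I\theta_I\,\zeta\!\left(\frac{u-u_I}h\right)e_1.$$

For a small constant $\delta$, these maps are diffeomorphisms with bounded $C^\beta$ norms. They preserve the middle subcube of each $I$, and their Jacobians are $1+O(\delta h^{\beta-1})$. Changing one sign changes the density on one cube only. The resulting $\chi^2$ divergence is at most $C\delta^2h^{2\beta+d-2}\le C\delta^2/n$. For small $\delta$, neighboring sample laws are thus within $1/2$ in total variation. Adding noise preserves this.

Choose a smooth $\eta$ supported in $(0,1)^d$ with $\eta(x)=x_1$ on $[1/3,2/3]^d$. The function
$$f(x)=h\sum_I(\theta_I-\theta_I')\,\eta\!\left(\frac{x-u_I}h\right)$$
is $C$-Lipschitz, and
$$\mathbb Ef(T_\theta(U))-\mathbb Ef(T_{\theta'}(U))=\delta h^{\beta+d}\Big(\int\zeta\Big)\sum_I(\theta_I-\theta_I')^2.$$
So the $W_1$ distance is at least $ch^{\beta+d}$ times the Hamming distance. Multiply $T_\theta$ by a small constant and pad it with zeros to obtain members of $\mathcal H^\beta_L$. Assouad's lemma gives $\mathcal R_1\ge ch^\beta$. ∎

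### A.4 The Proof of Theorem 3

*Proof.* We move the image of one corner of the latent cube, and cancel almost all of the change along an opposite face.

Write $s(u)=u_1+\dots+u_d$. The corner $\{s\le1/4\}$ and the slab $\{u_1\ge3/4\}$ are disjoint. Choose a smooth $\eta:[0,1]\to[0,1]$ equal to 1 on $[0,1/4]$ and to 0 on $[3/4,1]$. Put
$$G_0(u)=\eta(u_1)s(u)+(1-\eta(u_1))(1-u_1)\ge0.$$

Let $\chi$ be smooth and nonincreasing on $[0,1/4]$, equal to 1 on $[0,1/16]$ and to 0 on $[1/8,1/4]$. For small $\tau\ge0$, the map $A_\tau(x)=x-\tau\chi(x)$ is a diffeomorphism from $[0,1/4]$ onto $[-\tau,1/4]$. Define
$$F_\tau(x)=\frac{(A_\tau^{-1}(x))^d}{d!},\qquad B_\tau(x)=x-F_\tau(x)+F_0(x)+\frac{\tau^d}{d!}\chi(x),$$
with $F_\tau$ on $[-\tau,1/4]$ and $B_\tau$ on $[0,1/4]$. Then $B_\tau(0)=0$, and $B_\tau(x)=x$ for $x\ge1/8$. As $\tau\to0$, the map $B_\tau$ tends to the identity together with all its derivatives. So it is a diffeomorphism of $[0,1/4]$ for small $\tau$.

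Let $G_\tau$ equal $A_\tau(s(u))$ on the corner, $B_\tau^{-1}(1-u_1)$ on the slab, and $G_0$ elsewhere. These maps are smooth, with uniformly bounded $C^\beta$ norms.

The corner contributes $F_\tau$ to the distribution function of $G_\tau(U)$, and the slab contributes $B_\tau$. Hence the distribution functions of $G_\tau(U)$ and $G_0(U)$ differ by
$$\frac{(x+\tau)^d}{d!}\ \text{ on }[-\tau,0],\qquad \frac{\tau^d}{d!}\chi(x)\ \text{ on }[0,1/4],$$
and agree elsewhere. The total variation distance between the two laws is therefore $\tau^d/d!$.

The law of $G_\tau(U)$ has mass $(\tau/2)^d/d!$ below $-\tau/2$, while $G_0\ge0$. So their $W_p$ distance is at least $c\tau^{1+d/p}$, also for $p=\infty$.

Take $\tau=n^{-1/d}$ and the generators $c_0G_0e_1$ and $c_0G_\tau e_1$, with $c_0$ small enough that both lie in $\mathcal H^\beta_L$. With or without noise, their sample laws are within $1/d!\le1/2$ in total variation. The two-point bound gives $\mathcal R_p(n,\sigma)\ge cn^{-1/d-1/p}$. ∎
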